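# Tight Approximation Ratios for View-based Explanations of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explanation view accounts for the output of a graph neural network (GNN) by subgraphs of at most $u$ nodes. Each must keep the predicted label, change it when removed, and score well on influence and diversity. Chen et al. (SIGMOD 2024) state a polynomial-time $\frac12$-approximation for generating such views. We determine which ratios are attainable.

**(1)** No positive ratio is attainable in polynomial time unless P = NP, even for a fixed graph convolutional network on graphs of degree four.

**(2)** On graphs of bounded degree, we obtain ratio $1-\varepsilon$ for every fixed message-passing GNN with max pooling, in time $(u/\varepsilon)^{O(u/\varepsilon)}n^{O(1)}$.

**(3)** For max-aggregating GNNs on graphs with $h$ nested levels of hubs, the same algorithm has ratio $\rho_h-\varepsilon$, where $\rho_0=1$ and $\rho_{h+1}=1-e^{-\rho_h}$. Under randomized Gap-ETH, $\rho_h$ is the exact fixed-parameter threshold for every $h$.

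**(4)** For mean pooling on minor-free graphs of bounded degree, we obtain ratio $1-1/e-\varepsilon$ in polynomial time, relative to the best explanation with a constant margin.

## 1 Introduction

A user of a graph classifier often needs to know which part of the input caused a label. Chen et al. [1] answer this with *explanation views*. The lower tier of a view consists of subgraphs that pass two tests: the subgraph alone receives the original label (*consistency*), and the remaining graph does not (*counterfactuality*). The upper tier summarizes these subgraphs by patterns. The explanation view generation problem (EVG) asks for a view of prescribed size that maximizes a submodular score.

The main theorem of [1] states a $\frac12$-approximation for EVG. Its proof treats EVG as submodular maximization under a size constraint, which does not account for the two tests.

**Example 1.** Suppose a classifier reports "mutagen" exactly when a nitro group is present, and a molecule has two disjoint nitro groups. An explanation must contain one whole group and an atom of the other. No set of fewer than four atoms passes both tests. An algorithm that adds one node at a time, and requires both tests after each addition, cannot take its first step.

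We therefore ask what ratio is possible when both tests are enforced. The answer depends on the *hub depth* $h$ of the graph, which measures how deeply its high-degree nodes are nested. The thresholds are
$$\rho_0=1,\qquad \rho_1=1-1/e\approx0.632,\qquad \rho_2\approx0.469,\qquad \rho_3\approx0.374,\ \dots$$

| Result | Graphs | Tests enforced | Ratio | Time |
|---|---|---|---|---|
| Chen et al. [1] | all | stated, but see Theorem 1 | $1/2$ | polynomial |
| Greedy [2] | all | no | $1-1/e$ | polynomial |
| Ishihata et al. [5] | low degree | if first-order definable | $1/2$ | FPT |
| Ishihata et al. [5] | bounded expansion | if first-order definable | $\Omega(1/\log u)$ | $n^{O(\log u)}$ |
| **Theorem 3** | bounded degree | yes (max pooling) | $1-\varepsilon$ | FPT |
| **Theorems 2, 3** | hub depth $h$ | yes (max-GNNs) | $\rho_h-\varepsilon$, tight | FPT |
| **Theorem 4** | bounded degree, minor-free | yes (mean pooling) | $1-1/e-\varepsilon$ of the robust optimum | polynomial |

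*Table 1. Guarantees for EVG. FPT means time $g(u,\varepsilon)n^{O(1)}$ on inputs of size $n$.*

**Contributions.**

**(1)** We show that the guarantee of [1] cannot hold as stated unless P = NP. We then rule out ratios above $\rho_h$ in FPT time. In particular, $\frac12$ is unattainable on trees of height three (§3).

**(2)** We give a deterministic algorithm matching all these thresholds. It finds a valid view whenever one exists. Its bounded-degree case covers the architecture used in [1] on molecular graphs (§4).

**(3)** We identify a setting in which a ratio above $\frac12$ is attainable in time polynomial in the budget as well (§5).

**Related Work.**

*Explanation of GNNs.* SliceGX [7] applies a similar score and a greedy search to individual layers. Sandrock, Gärtner and Malhotra [6] classify factual and counterfactual queries for a fixed GNN. They prove tractability on bounded treewidth for bounded GNNs with Boolean features, and do not consider a coverage score. They also reduce vertex cover to counterfactual explanation, as we do in Theorem 1.

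*Coverage maximization.* Under a size constraint alone, $1-1/e$ is optimal in polynomial and in FPT time [2, 3, 4]. Badanidiyuru, Kleinberg and Lee [8] give an FPT approximation scheme for bounded VC-dimension; see also [9]. Our Lemma 3 adapts their method. Lemma 4 is a form of continuous, or tabular, greedy [10, 11]. We prove both for completeness and claim neither as a contribution. The closest work with constraints like ours is [5], which treats logically defined constraints. The ratios there are not shown to be tight.

*Other tools.* We use color coding [14], random separation [15] and barycentric spanners [17]. Hub depth is a variant of elimination distance to bounded degree [18]. Composing a hard instance along a tree goes back to Halperin and Krauthgamer [12]. Our analysis of that composition is related to the hardness of concave coverage [13].

## 2 Preliminaries

### 2.1 Graph Neural Networks

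Graphs are undirected, and node $v$ has features $X_v^0\in\mathbb Q^D$. A GNN $\mathcal M$ with $k$ layers computes
$$X_v^i=\mathrm{Upd}_i\Big(X_v^{i-1},\ \deg v,\ \mathrm{Agg}_i\{\!\{\mathrm{Msg}_i(X_x^{i-1},\deg x):x\in N(v)\}\!\}\Big).$$
It pools the vectors $X_v^k$ and applies a function $\mathrm{Head}$ to obtain a label. All vectors have dimension $D$.

As in [1], $\mathcal M$ is *fixed*. Thus $k$ and $D$ are constants, and all these functions are computable in polynomial time over the rationals. A graph convolutional network (GCN) has this form once its square roots are rounded to positive rationals.

*Max pooling* takes the coordinatewise maximum, with $\max\emptyset=-\infty$. A *max-GNN* uses this maximum both for pooling and for every $\mathrm{Agg}_i$.

### 2.2 Explanation Views

Let $G=(V,E)$ have label $\mathcal M(G)=l$. As in the algorithms of [1], subgraphs are node-induced. A nonempty set $S\subseteq V$ is an *explanation* if
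$$\mathcal M(G[S])=l\qquad\text{and}\qquad\mathcal M(G-S)\ne l .$$
An *explanation view* has one explanation for each database graph with label $l$, together with patterns covering their nodes. The components of the graphs $G[S]$ can always serve as patterns. They can be compressed by the summarization procedure of [1] without changing the score.

Let $G_S$ be $G$ with all edges between $S$ and $V\setminus S$ deleted. Running the layers on $G_S$ gives the embeddings needed for both tests. The embeddings of $v$ depend only on the part of $S$ within distance $\kappa=k+1$ of $v$.

### 2.3 Hub Depth

Fix $\Delta\ge1$. We define classes of graphs of *hub depth* at most $h$.

- $G\in\mathcal K_0(\Delta)$ if deleting at most $\Delta$ nodes leaves maximum degree at most $\Delta$.
- For $h\ge1$, $G\in\mathcal K_h(\Delta)$ if deleting at most $\Delta$ nodes leaves components that all lie in $\mathcal K_{h-1}(\Delta)$.

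For example, trees of height $h+1$ lie in $\mathcal K_h(1)$. For fixed $h$ and $\Delta$, exhaustive search finds a decomposition in polynomial time.

The graphs to which the definition is applied are *parts*, of levels $h,\dots,0$. The deleted nodes are *hubs*. What remains of a level-0 part is a *base*. The outside neighbors of a part or base are hubs of the parts containing it, so there are at most $(h+1)\Delta$ of them.

## 3 View-based Explanation

### 3.1 Quality Measures

Let $J=J^k\cdots J^1$ be the Jacobian of the layers on $G$. Each $J^i$ has $D\times D$ blocks, and $J^i_{vx}=0$ unless $v=x$ or $vx\in E$. Our algorithms use only this factorization and the polynomial-time computability of $J$. They therefore allow any such rule at nondifferentiable points, and also the expected Jacobian in the model of [24].

Let $I_1(v,x)$ be the entrywise $\ell_1$-norm of $J_{vx}$. Fix $\theta>0$. Node $x$ *influences* $v$ if $I_1(v,x)>0$ and $I_1(v,x)\ge\theta\sum_yI_1(v,y)$. Let $\mathrm{Inf}(S)$ be the set of nodes influenced by some member of $S$. Let $\mathrm{Ball}(v)$ be the set of nodes whose final embeddings in $G$ are within Euclidean distance $r$ of $X_v^k$. For $\gamma\in[0,1]$, the *explainability* of [1] is
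$$f(S)=\frac1{|V|}\Big(|\mathrm{Inf}(S)|+\gamma\,\Big|\bigcup_{v\in\mathrm{Inf}(S)}\mathrm{Ball}(v)\Big|\Big).$$

Let $\Omega$ consist of two copies of $V$, with element weights $1/|V|$ and $\gamma/|V|$ respectively. Let $\Gamma(S)\subseteq\Omega$ consist of $\mathrm{Inf}(S)$ in the first copy and the union of balls in the second. Then $\Gamma(S)=\bigcup_{x\in S}\Gamma(x)$, and $f(S)$ is the weight $w(\Gamma(S))$.

### 3.2 The Generation Problem

**Problem (EVG).** Given a graph database and bounds $1\le b\le u$, find an explanation view whose size lies in $[b,u]$ and whose total explainability is maximum.

In [1], the bounds apply to a whole label group in the problem statement and to each graph in the algorithms. Theorem 3 covers both readings. Our other theorems concern a single graph. Different labels are handled independently.

### 3.3 Hardness and Properties

**Theorem 1.** *For a fixed two-layer GCN with max pooling, it is NP-hard to decide whether a connected graph of maximum degree four has an explanation of size at most $u$. Under the Exponential Time Hypothesis (ETH), this cannot be decided in time $2^{o(u)}n^{O(1)}$.*

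The proof is in Appendix A.1. An approximation algorithm must return a feasible solution when one exists. Hence, under ETH, exponential dependence on $u$ is unavoidable for any ratio. The next theorem limits the ratio even when the dependence on $u$ is arbitrary.

**Theorem 2.** *There is a one-layer max-GNN such that, with $(\theta,r,\gamma)=(\frac14,3,1)$, the following holds for all $h\ge1$ and $\varepsilon>0$. Under randomized Gap-ETH, EVG on trees of height $h+1$ has no $(\rho_h+\varepsilon)$-approximation running in time $g(u)n^{O(1)}$, for any function $g$. It has none running in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof sketch.** We place an independent copy of a maximum coverage instance at each inner node of a tree. The two tests force every selected inner node to select exactly $m$ children. If each child succeeds with probability at most $\alpha$, their parent succeeds with probability at most about $1-e^{-\alpha}$, unless the selection lets us beat $1-1/e$ on the coverage instance. The full proof is in Appendix A.2.

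The hardness comes from hubs. Inside a base the score is much simpler, although base nodes can influence distant nodes through hubs.

**Lemma 1.** *There is a constant $c=c(k,D,h,\Delta,\theta)\ge1$ such that for every base $B$, every $q\ge2$ and every $Y\subseteq\Omega$ with $|Y|\le q$, the sets $\Gamma(x)\cap Y$, $x\in B$, take at most $q^c$ values.*

**Proof sketch.** Influence that passes through hubs factors through a space of bounded dimension. Because influence is normalized, only $O(1)$ nodes of $B$ can exceed the threshold $\theta$ by this route. Every other node covers $O(1)$ points and Euclidean balls. The full proof is in Appendix A.3.

## 4 Generating Explanation Views

**Theorem 3.** *Fix $\mathcal M$, $h$, $\Delta$ and $\theta$. Suppose that either*

*(a) $\mathcal M$ is any GNN with max pooling, all input graphs have maximum degree at most $\Delta$, and $h=0$; or*

*(b) $\mathcal M$ is a max-GNN and all input graphs lie in $\mathcal K_h(\Delta)$.*

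*Given $\varepsilon\in(0,\frac12]$, a deterministic algorithm decides in time $(u/\varepsilon)^{O(u/\varepsilon)}n^{O(1)}$ whether EVG is feasible. If it is, the algorithm returns an explanation view with explainability at least $(\rho_h-\varepsilon)\mathrm{OPT}$.*

*If $\mathrm{Inf}(x)$ and $\mathrm{Ball}(v)$ are replaced by arbitrary given sets, the ratio is $\rho_{h+1}-\varepsilon$.*

Thus case (a) has ratio $1-\varepsilon$, and still has ratio $1-1/e-\varepsilon$ for any other embedding distance. In case (a) we use no hubs, so $G$ itself is the base.

**"Compile-and-Select".** We first represent all explanations by nested independent choices, so that every combination of choices passes both tests. We then optimize over this representation.

A *level-$j$ description* is a collection of *level-$j$ products*, and represents the union of their families. A product consists of a fixed node set $Z$ and $t\le u$ nonempty *factors* $\mathcal F_1,\dots,\mathcal F_t$. It represents the family
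$$\{Z\cup T_1\cup\dots\cup T_t:\ T_i\in\mathcal F_i\}.$$
For $j\ge1$, each factor is a level-$(j-1)$ description. For $j=0$, factor $\mathcal F_i$ is an explicit list of $s_i$-element subsets of a base, where $s_i\ge1$ and $\sum_is_i\le u$.

**Procedure Compile.** This procedure guesses the pooled vectors and the states of the hubs. Once these are fixed, separate pieces of an explanation interact only through $O(1)$ counters and flags. Appendix A.4 gives the construction and proves the following.

**Lemma 2.** *In cases (a) and (b), for each $s\le u$, one can compute in time $u^{O(u)}n^{O(1)}$ a level-$h$ description that represents exactly the explanations of size $s$.*

The next two procedures maximize $w(\Gamma(\cdot))$ over a product, for arbitrary nonnegative rational weights $w$. We may assume $Z=\emptyset$: setting the weights in $\Gamma(Z)$ to zero subtracts the same amount from every solution, and adding it back can only improve a ratio. We may also assume $t\ge1$. Write $T_1^*,\dots,T_t^*$ for an optimal choice, $O_i=\Gamma(T_i^*)$ and $O=\bigcup_iO_i$.

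**Procedure Branch.** This procedure handles level 0. Let $\mu$ be the largest value of $w(\Gamma(T))$ over listed sets $T$. Then $\mu\le w(O)$, and we may assume $\mu>0$. Put $L=\lceil2/\varepsilon\rceil$ and $\delta=\varepsilon/(2t)$. Start with $U=\emptyset$. For each round $j=1,\dots,L$, and within it for $i=1,\dots,t$, do the following.

1. Scan $\mathcal F_i$ in nonincreasing order of $w(\Gamma(T)\setminus U)$. Keep $T$ if $w((\Gamma(T)\triangle\Gamma(T'))\cap U)>\delta\mu$ for every $T'$ kept earlier in this scan.
2. Branch over the kept sets. Call the chosen set $T_{ji}$, and add $\Gamma(T_{ji})$ to $U$.

Return the best set $\bigcup_iT_{ji}$ over all rounds and branches.

**Lemma 3.** *Branch has ratio $1-\varepsilon$ and runs in time $(u/\varepsilon)^{O(u/\varepsilon)}$ times a polynomial in its input size.*

**Proof.** Let $U_{ji}$ be the value of $U$ before step $(j,i)$. Follow the branch that chooses $T_i^*$ if it is kept, and otherwise an earlier set that excluded it. With $N_{ji}=\Gamma(T_{ji})\setminus U_{ji}$, this choice satisfies
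$$w\big((O_i\setminus\Gamma(T_{ji}))\cap U_{ji}\big)\le\delta\mu,\qquad w(O_i\setminus U_{ji})\le w(N_{ji}).$$
The sets $N_{ji}$ are pairwise disjoint. Hence some round $j$ has $\sum_iw(N_{ji}\cap O)\le w(O)/L$. For $C=\bigcup_i\Gamma(T_{ji})$ we get
$$w(O\setminus C)\le t\delta\mu+\sum_iw(N_{ji}),\qquad w(C\setminus O)\ge\sum_iw(N_{ji})-\frac{w(O)}L .$$
Therefore $w(C)\ge w(O)-t\delta\mu-w(O)/L\ge(1-\varepsilon)w(O)$.

For the running time, suppose a scan of $\mathcal F_i$ keeps $P\ge2$ sets. We have $w(U)\le Lt\mu$. Put $\lambda=Lt/\delta$, and sample $q=\lceil2\lambda\ln P\rceil$ elements of $U$ independently in proportion to weight. For two kept sets, the images under $\Gamma$ agree on the sample with probability at most $(1-1/\lambda)^q\le P^{-2}$. So some sample distinguishes all $P$ images, and Lemma 1 gives $P\le q^{cs_i}$.

For $y=P^{1/(cs_i)}$ this implies $y\le3\lambda cs_i\ln y\le3\lambda cs_i\sqrt y$. Hence $P\le(3\lambda cs_i)^{2cs_i}=(u/\varepsilon)^{O(s_i)}$. Multiplying over all steps gives $(u/\varepsilon)^{O(Lu)}$ branches. ∎

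**Procedure Combine.** This procedure handles higher levels. Suppose each factor has an $\alpha$-approximation for all nonnegative weights, where $0\le\alpha\le1$. Put $L=\lceil1/\varepsilon\rceil$ and $w'=w$. In each round $j=1,\dots,L$, and for each $i$ in turn, obtain $T_{ji}\in\mathcal F_i$ using the weights $w'$, and then multiply $w'$ by $1-1/L$ on $\Gamma(T_{ji})$. Return the best of the $L^t$ sets $\bigcup_iT_{j_ii}$.

**Lemma 4.** *Combine has ratio $1-e^{-\alpha}-\varepsilon$.*

**Proof.** Let $w_j$ be the value of $w'$ after round $j$, and let $\Phi_j=w(\Omega)-w_j(\Omega)$. Weights only decrease, so
$$\Phi_j-\Phi_{j-1}\ge\frac\alpha L\sum_iw_j(O_i)\ge\frac\alpha L\,w_j(O)\ge\frac\alpha L\big(w(O)-\Phi_j\big).$$
It follows that $w(O)-\Phi_L\le(1+\alpha/L)^{-L}w(O)\le(e^{-\alpha}+1/L)\,w(O)$.

Now choose the indices $j_i$ independently and uniformly. Suppose an element is covered by $y_i$ of the $L$ sets obtained from $\mathcal F_i$. It stays uncovered with probability $\prod_i(1-y_i/L)\le(1-1/L)^{\sum_iy_i}$. The expected covered weight is therefore at least $\Phi_L$. ∎

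**Algorithm.** For each graph and each $s\le u$, run Compile. Solve a description by solving each of its products and keeping the best answer. Use Branch at level 0 and Combine at higher levels, both with error $\varepsilon'=\varepsilon/(h+1)$.

If the bounds apply to each graph, return the best answer with $s\in[b,u]$. If they apply to a label group, choose one answer per graph by dynamic programming over the total size. Finally, add the patterns.

**Correctness and Approximability.** By Lemma 2, the algorithm finds an explanation of size $s$ exactly when one exists. The map $\alpha\mapsto1-e^{-\alpha}$ is increasing and 1-Lipschitz on $[0,1]$. Lemmas 3 and 4 thus give, by induction, ratio $\max\{0,\rho_j-(j+1)\varepsilon'\}$ at level $j$. This holds for every graph and every size, so the final choice of sizes preserves the ratio $\rho_h-\varepsilon$.

For arbitrary sets $\mathrm{Inf}(x)$ and $\mathrm{Ball}(v)$, use Combine at level 0 too. Explicit lists can be optimized exactly, so the induction starts from $\rho_1$ and ends at $\rho_{h+1}$.

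**Time Cost.** Each product is solved at most $\lceil1/\varepsilon'\rceil^h$ times. All weights have bit length polynomial in $n$, $u$ and $1/\varepsilon$. The bounds in Lemmas 2 and 3 now give the stated running time. This proves Theorem 3. ∎

**Corollary.** *Assume randomized Gap-ETH. On a graph class closed under subgraphs, EVG has an FPT approximation scheme for every max-GNN if and only if the class is contained in $\mathcal K_0(\Delta)$ for some $\Delta$.*

**Proof.** Sufficiency is Theorem 3. A graph outside $\mathcal K_0(\Delta)$ has more than $\Delta$ nodes of degree more than $\Delta$. Choosing centers and leaves greedily shows that it contains every star forest on at most $\Delta$ nodes. A class contained in no $\mathcal K_0(\Delta)$ therefore includes all star forests. Theorem 2 with $h=1$ also holds for these, as shown at the end of Appendix A.2. ∎

## 5 A Polynomial-time Algorithm

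With mean pooling, a small fraction of the selected nodes has only a small effect on the pooled vectors. Call an explanation *$\eta$-robust* if both tests still succeed whenever each coordinate of the two pooled vectors changes by at most $\eta$.

**Theorem 4.** *Fix a GNN with mean pooling whose final embeddings always lie in $[-1,1]^D$. Fix also a degree bound, an excluded minor, and $\varepsilon,\eta>0$. For all budgets $u\le|V|/2$, a randomized polynomial-time algorithm returns either an explanation with size in $[b,u]$ or nothing. Counting nothing as zero, its expected explainability is at least $(1-1/e-\varepsilon)f(S)$ for every $\eta$-robust explanation $S$ with size in $[b,u]$. This holds for arbitrary given sets $\mathrm{Inf}(x)$ and $\mathrm{Ball}(v)$.*

We cut the graph into small pieces and round a linear program with a constant number of side constraints, in the manner of [20].

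**Proof.** For $T\subseteq V$, define
$$a(T)=\Big(|T|,\ \sum_{v\in T}X^k_v(G_T),\ \sum_{v\notin T}X^k_v(G_T)-\sum_{v\in V}X^k_v(G)\Big).$$
All norms in this proof are $\ell_\infty$. We have $a(\emptyset)=0$. By locality, inserting or deleting a node changes $a$ by at most a constant $C\ge1$, and $a$ is additive over sets with disjoint $\kappa$-neighborhoods.

Take a positive rational $\xi\le\min\{\varepsilon/8,\ \eta/(5C+3),\ 1/8\}$. Try every size $s\in[b,u]$, and consider $s=|S|$. If $s$ is below a sufficiently large constant, use exhaustive search.

*Partition.* For a fixed excluded minor and any $p>0$, one can sample in polynomial time a partition of $V$ that cuts each edge with probability at most $p$ and whose classes have diameter $O(1/p)$ in $G$ [19]. The *core* of a class consists of its nodes whose $\kappa$-ball lies inside the class. For a small constant $p$, each node lies outside all cores with probability at most $\xi^2$. The degree bound limits the class sizes to a constant $c_0$.

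Let $S'$ be the part of $S$ inside cores. Order $S$ and assign each node its marginal gain. The value of any subset is at least the sum of its assigned gains, so $\mathbb E[f(S)-f(S')]\le\xi^2f(S)$. By Markov's inequality, with probability at least $1-2\xi$,
$$|S\setminus S'|\le\xi s\qquad\text{and}\qquad f(S')\ge(1-\xi)f(S).$$
Condition on such a partition.

*Linear program.* Try all points $z$ of the grid $(\xi s\mathbb Z)^{2D+1}$ with $\|z\|\le2Cs$. Consider one with $\|z-a(S')\|\le\xi s$. For each class $P$, let the variables $x_{P,T}$ form a probability distribution on the subsets $T$ of its core. Require $\|\sum x_{P,T}\,a(T)-z\|\le\xi s$, and maximize
$$\sum_{\omega\in\Omega}w(\omega)\min\{1,\lambda_\omega\},\qquad\text{where}\quad\lambda_\omega=\sum_{P,T:\ \omega\in\Gamma(T)}x_{P,T}.$$
The optimum $\Lambda$ is at least $f(S')$.

*Rounding.* Sample one set from each class independently, and let $R$ be their union. Element $\omega$ is covered with probability at least $1-e^{-\lambda_\omega}\ge(1-1/e)\min\{1,\lambda_\omega\}$.

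Call $R$ *bad* if $\|a(R)-\mathbb Ea(R)\|>\xi s$. Each coordinate of $a(R)$ has variance at most $C^2c_0\,\mathbb E|R|\le2C^2c_0s$. Conditioning on the choice in one class moves the mean by at most $2Cc_0$ and does not increase the variance. For large $s$, Chebyshev's inequality therefore bounds the probability of being bad by $\xi$, with or without such conditioning.

Consequently, the probability that $\omega$ is covered and $R$ is bad is at most $\xi\min\{1,\lambda_\omega\}$. Outcomes that are not bad thus contribute at least $(1-1/e-\xi)\Lambda$ to $\mathbb Ef(R)$.

*Repair.* If $R$ is not bad, then $\big||R|-s\big|\le4\xi s$ and $\|a(R)-a(S)\|\le(C+3)\xi s$. Make the size exactly $s$, either by adding arbitrary nodes or by deleting the nodes with the smallest marginal gains in a fixed order. The result $R'$ satisfies $f(R')\ge(1-4\xi)f(R)$ and $\|a(R')-a(S)\|\le(5C+3)\xi s\le\eta s$.

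Since $|V|-s\ge s$, both pooled vectors of $R'$ are within $\eta$ of those of $S$. So $R'$ is an explanation. The algorithm tests all candidates and returns the best valid one. Its expected value is at least
$$(1-2\xi)(1-\xi)(1-4\xi)(1-1/e-\xi)f(S)\ge(1-1/e-\varepsilon)f(S).\qquad∎$$

## 6 Conclusion

For max-GNNs on graphs of hub depth $h$, the fixed-parameter approximation threshold of EVG is exactly $\rho_h$ under randomized Gap-ETH. On graphs of bounded degree, every GNN with max pooling admits ratio $1-\varepsilon$.

These are asymptotic results. The exponent of $n$ in Theorem 3 depends on the network, including its width, and we make no claim about practical speed. For fixed $\varepsilon$, a gap remains between our $u^{O(u)}$ dependence on the budget and the $2^{\Omega(u)}$ lower bound.

## References

[1] T. Chen, D. Qiu, Y. Wu, A. Khan, X. Ke, Y. Gao. View-based explanations for graph neural networks. *Proc. ACM Manag. Data* 2(1), 2024.

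[2] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.

[3] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[4] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. SODA 2020; arXiv:1910.11850.

[5] M. Ishihata, T. Maehara, T. Rigaux. Algorithmic meta-theorems for monotone submodular maximization. arXiv:1807.04575.

[6] C. Sandrock, T. Gärtner, S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457.

[7] SliceGX: Layer-wise GNN explanation with model-slicing. arXiv:2506.17977.

[8] A. Badanidiyuru, R. Kleinberg, H. Lee. Approximating low-dimensional coverage problems. SoCG 2012.

[9] S. Bhore, T. M. Chan, P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.

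[10] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[11] M. Streeter, D. Golovin, A. Krause. Online learning of assignments. NIPS 2009.

[12] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. STOC 2003.

[13] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

[14] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[15] L. Cai, S. M. Chan, S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. IWPEC 2006.

[16] M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.

[17] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.

[18] J. Bulian, A. Dawar. Graph isomorphism parameterized by elimination distance to bounded degree. *Algorithmica*, 2016.

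[19] P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. STOC 1993.

[20] A. Kulik, H. Shachnai, T. Tamir. Maximizing submodular set functions subject to multiple linear constraints. SODA 2009.

[21] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1976.

[22] D. Johnson, M. Szegedy. What are the least tractable instances of max independent set? SODA 1999.

[23] R. Downey, M. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theor. Comput. Sci.*, 1995.

[24] K. Xu et al. Representation learning on graphs with jumping knowledge networks. ICML 2018.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

Vertex cover on connected graphs $H$ of maximum degree three is NP-hard [21], and has no $2^{o(|V(H)|)}$-time algorithm under ETH [22]. Form $G$ by joining a new triangle to $H$ with one edge. This increases the vertex cover number by exactly two. Color $G$ properly with four colors, greedily and starting with $H$. Use the one-hot colors as features.

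Consider any induced subgraph of $G$. Let $y_v\in\mathbb Q^4_{\ge0}$ be the GCN-normalized sum of the features of $v$ and its neighbors. It has a single nonzero coordinate exactly when $v$ is isolated. The first layer outputs $\mu_v=\sum_cy_{v,c}$ and the four values $\mathrm{ReLU}(2y_{v,c}-\mu_v)$. The second layer propagates the linear combination
$$\psi_v=\mu_v-\sum_c\mathrm{ReLU}(2y_{v,c}-\mu_v).$$
If some $y_{v,c}$ exceeds $\mu_v/2$, then $\psi_v=2(\mu_v-y_{v,c})$. Otherwise $\psi_v=\mu_v$. So $\psi_v$ is zero at isolated nodes and positive elsewhere.

Let the head output $l$ exactly when the pooled value is positive. The label is then $l$ exactly when the subgraph has an edge. Explanations are thus the vertex covers that span an edge, and every vertex cover of $G$ spans an edge of the triangle. Hence $G$ has an explanation of size at most $u$ if and only if $H$ has a vertex cover of size at most $u-2$. ∎

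### A.2 Proof of Theorem 2

We use the following known result. We are given a family $\mathcal A$ of subsets of a set $U$ and an integer $m\le|\mathcal A|$, with the promise that $m$ members cover $U$. For any constant $\delta'>0$, finding $m$ members that cover a $1-1/e+\delta'$ fraction of $U$ is NP-hard [3]. Under randomized Gap-ETH, it cannot be done in time $g(m)$ times a polynomial [4, Corollary 2].

Assume $\varepsilon\le1/3$ and put $\delta=\varepsilon/(4h+4)$.

**Step 1: composition.** Take a complete $|\mathcal A|$-ary tree of height $h$ with root $o$. Label the children of each inner node by the members of $\mathcal A$. An *outcome* assigns an independent uniform element $\omega_x\in U$ to each inner node $x$. A child of $x$ is *open* if its label contains $\omega_x$. A leaf is *reached* if every node other than $o$ on its path from $o$ is open.

A *selection* is a nonempty set $S$ of nonroot nodes such that:

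- $S$ has at most $m$ nodes of depth one;
- every other node of $S$ has its parent in $S$;
- every inner node in $S$ has exactly $m$ children in $S$.

Let $p(S)$ be the probability that $S$ contains a reached leaf. Using a cover of $U$ at every node gives a selection with $p(S)=1$.

*Claim. From a selection with $p(S)>\rho_h+4h\delta$, one can find in randomized polynomial time $m$ members of $\mathcal A$ covering a $1-1/e+\delta/2$ fraction of $U$.*

Put $\alpha_0=1$, and choose rationals $\alpha_j$ with
$$3\delta\le\alpha_j-(1-e^{-\alpha_{j-1}})\le4\delta.$$
Then $\alpha_j\le1$ and $\alpha_j\le\rho_j+4j\delta$. For an inner node $x\in S\cup\{o\}$, let $c_x(\omega)$ count its selected children whose labels contain $\omega$. Suppose that, for every $j$, each such $x$ of depth $h-j$ satisfies
$$\mathbb E_{\omega\in U}(1-\alpha)^{c_x(\omega)}\ge e^{-\alpha}-3\delta\qquad\text{for }\alpha=\alpha_{j-1},\tag{1}$$
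where $0^0=1$. Outcomes in different child subtrees are independent of each other and of $\omega_x$. By induction on $j$, a path of open selected nodes leads from $x$ down to a leaf with probability at most $\alpha_j$. This gives $p(S)\le\alpha_h$, a contradiction. So (1) fails for some $x$ and its value $\alpha$.

By the promise, linear programming finds a distribution $\nu$ on $\mathcal A$ that covers each element with probability at least $1/m$. Take the labels of the selected children of $x$, padded arbitrarily to $m$ sets. Independently, keep each with probability $\alpha$ and otherwise replace it by a sample from $\nu$.

A position misses $\omega$ with probability at most $(1-\alpha)(1-1/m)$ if its original set contains $\omega$, and at most $1-(1-\alpha)/m$ otherwise. Hence $\omega$ is uncovered with probability at most
$$(1-\alpha)^{c_x(\omega)}\Big(1-\frac{1-\alpha}m\Big)^m\le(1-\alpha)^{c_x(\omega)}e^{\alpha-1}.$$
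The expected uncovered fraction is less than $e^{\alpha-1}(e^{-\alpha}-3\delta)\le1/e-\delta$. A trial therefore succeeds with probability at least $\delta/2$. Repeating it for every $x$ proves the claim.

**Step 2: the graph.** Put $b=1$ and $u=m+m^2+\dots+m^h$. If the tree has $n_1$ nodes, there are at most $n_1^u$ selections. Sample $q=O(u\log n_1/\delta^2)$ outcomes. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the empirical frequency $\hat p(S)$ is within $\delta$ of $p(S)$ for all selections.

For each sample $i\in\{1,\dots,q\}$, attach a *marker* node to every leaf reached in that sample. Let $n_0$ be the number of nodes so far. For each $i$, also attach $K$ *weight* nodes to $o$, where $K=u+\lceil2n_0/\delta\rceil$. The result $G$ is a tree of height $h+1$ and polynomial size.

**Step 3: the network.** Node $v$ has features $(p_v,\zeta_v,g_v,a_v,d_v)$, where $d_v=\deg_Gv-\frac12$. The other features are given below, with brackets denoting indicators.

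| Node | $p_v$ | $\zeta_v$ | $g_v$ | $a_v$ |
|---|---|---|---|---|
| root $o$ | $0$ | $2$ | $-1$ | $-1$ |
| original node of depth $j\ge1$ | $0$ | $h+2-j$ | $(h+3-j)[j>1]$ | $m[j<h]+[j>1]$ |
| marker or weight node of sample $i$ | $10i$ | $1$ | $-1$ | $-1$ |

The layer computes $z_v=\max(\{0\}\cup\{\zeta_x:x\in N(v)\})$ and outputs
$$\big(p_v,\ \ z_v,\ \ |\deg v-a_v|+\mathrm{ReLU}(g_v-z_v),\ \ \mathrm{ReLU}(d_v-\deg v),\ \ 0\big).$$
The label is $l$ exactly when the third or the fourth pooled coordinate is zero. The fourth is zero on $G$, so $\mathcal M(G)=l$.

Let $1\le|S|\le u$. Some edge leaves $S$, so the fourth pooled coordinate is positive on both $G[S]$ and $G-S$. The graph $G-S$ contains a weight node, whose third coordinate is positive. Thus $\mathcal M(G-S)\ne l$.

It follows that $S$ is an explanation exactly when every node of $G[S]$ has degree $a_v$ and satisfies $z_v\ge g_v$. This excludes the root, the markers and the weight nodes. The condition on $z_v$ forces the parent of each selected node of depth at least two to be selected. The degree condition then forces exactly $m$ selected children at selected inner nodes. The budget allows at most $m$ nodes of depth one. So the feasible explanations are exactly the selections.

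**Step 4: the score.** The Jacobian of a marker has norm 2 with respect to its own features, norm 1 with respect to its parent's, and is zero elsewhere. Since $\frac13\ge\theta$, a selection influences a marker exactly when it contains the marker's parent. It influences no weight node.

All markers and weight nodes of sample $i$ have embedding $(10i,2,2,0,0)$. Every other embedding is at distance at least 10 from this point. Therefore
$$Kq\,\hat p(S)\le|V|f(S)\le Kq\,\hat p(S)+2n_0\le Kq\,(\hat p(S)+\delta).$$
Some selection has $\hat p=1$. A $(\rho_h+\varepsilon)$-approximation thus returns $S$ with $\hat p(S)\ge\rho_h+\varepsilon-\delta$, and so
$$p(S)\ge\rho_h+\varepsilon-2\delta>\rho_h+4h\delta.$$
The claim now solves the coverage instance. For fixed $h$, the budget $u$ depends only on $m$, which proves both statements. ∎

*Star forests.* For $h=1$, delete $o$ from $G$ before defining $d_v$. The feasible explanations are now the selections with a leaving edge, and these include the selection given by a cover of $U$. Weight nodes have embedding $(10i,0,1,0,0)$, at distance $\sqrt5<r$ from their markers. The rest of the proof is unchanged.

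*Sum aggregation.* Theorem 3(b) does not extend to sum aggregation unless FPT = W[1], even on a single star. In the network above, let $z_v=\sum_{x\in N(v)}\zeta_x$, and replace $\mathrm{ReLU}(g_v-z_v)$ by $|g_v-z_v|$. Take a star with more than $s$ leaves. Give its center $(\zeta,g,a)=(0,\tau,s)$ and its leaves $(x_i,0,1)$. An explanation is then the center together with $s$ leaves whose numbers $x_i$ sum to $\tau$. Deciding whether such leaves exist is W[1]-hard in $s$ [23].

### A.3 Proof of Lemma 1

Call $v$ *near* $x\in B$ if $v\in B$ and their distance within $B$ is at most $k$. This relation is symmetric on $B$, and each node is near at most $\beta=(\Delta+1)^k$ nodes. We show that all but $O(1)$ nodes of $B$ influence only nodes near them.

The block $J_{vx}$ is a sum over walks of $k$ steps from $x$ to $v$, where a step may stay in place. If $v$ is not near $x$, every such walk leaves $B$. Group the walks by the hub at which they first leave $B$ and the step at which they do so. This gives
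$$J_{vx}=P_vR_x\qquad\text{whenever $v$ is not near $x$}.\tag{2}$$
Here $P_v$ does not depend on $x$, and $R_x$ does not depend on $v$. The matrix $R_x$ has $D$ columns and at most $d=kD(h+1)\Delta$ rows.

Among the columns of all the $R_x$, choose a basis of their span with maximum volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. Remove the at most $d$ nodes that own the basis columns, and call them a *group*. Repeat on the remaining nodes until $\beta+\lceil D/\theta\rceil+1$ groups have been removed. A group is empty if the span is zero.

Let $x$ be a remaining node, and let $v$ not be near $x$. More than $D/\theta$ groups contain no node that $v$ is near. For each such group $W$, equation (2) gives
$$I_1(v,x)=\|P_vR_x\|_1\le D\sum_{y\in W}\|P_vR_y\|_1=D\sum_{y\in W}I_1(v,y).$$
The groups are disjoint. Summing over them shows that either $I_1(v,x)=0$ or $I_1(v,x)<\theta\sum_yI_1(v,y)$. So $x$ does not influence $v$.

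For each remaining $x$, the set $\Gamma(x)$ is therefore a union of at most $\beta$ singletons and at most $\beta$ Euclidean balls. Balls in $\mathbb R^D$ have VC-dimension $D+1$. By the Sauer–Shelah lemma, they have at most $(q+1)^{D+1}$ distinct intersections with $Y$. The remaining nodes thus give $q^{O(1)}$ values of $\Gamma(x)\cap Y$, and the removed nodes give $O(1)$ more. ∎

### A.4 Proof of Lemma 2

We use perfect hash families [16]. For $q\le p$, one can construct in time $2^{O(q)}p^{O(1)}$ a family of maps $[p]\to[q]$ such that every set of at most $q$ elements is mapped injectively by some member. Assume $u\ge2$.

**Candidate values.** We first compute lists of polynomial size containing every vector that we will guess.

In case (a) only pooled vectors are guessed. By locality, each node has $O(1)$ possible final embeddings in $G_S$. Each pooled coordinate is a coordinate of one of these, or $-\infty$.

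In case (b), let $Q_0$ be the set of input feature vectors. Let $Z_i$ contain every vector whose coordinates are each either $-\infty$ or a coordinate of some $\mathrm{Msg}_i(x,d)$, with $x\in Q_{i-1}$ and $0\le d<|V|$. Let $Q_i$ contain all values $\mathrm{Upd}_i(x,d,z)$ for such $x,d$ and for $z\in Z_i$. These sets have polynomial size because $k$ and $D$ are fixed. Pooled vectors are assembled from the coordinates of $Q_k$ and $-\infty$.

**Contexts and signatures.** A *guess* for a hub $a$ specifies whether $a$ is selected, its degree in $G_S$, and its aggregates $z_{a,i}\in Z_i$ for $1\le i\le k$. It determines all embeddings and messages of $a$. A *context* $\pi$ consists of two candidate pooled vectors $z_{\rm in},z_{\rm out}$ and guesses for $O(1)$ hubs.

Let $W$ be a set of unguessed nodes whose outside neighbors are all guessed, and let $T\subseteq W$. The *run* on $(W,\pi,T)$ evaluates the layers on $W$. It treats $T$ and the hubs guessed to be selected as $S$, and reads the messages of guessed hubs from $\pi$. In case (b), all its aggregates lie in the lists $Z_i$, even if $\pi$ is incorrect.

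A node $v\in W$ *contributes* its layer-$i$ message to $z_{a,i}$ if it is adjacent to $a$ and on the same side of the selection. It contributes its final embedding to $z_{\rm in}$ if $v\in T$, and to $z_{\rm out}$ otherwise.

Every coordinate of every guessed vector has two *flags*. A node raises the first if its contribution exceeds the guessed value, and the second if it equals that value. A guessed value is the maximum of all contributions exactly when none exceeds it and, unless it is $-\infty$, one equals it.

The *signature* of the run records the flags raised by at least one node of $W$, the size $|T|$, and the number $|T\cap N(a)|$ for each guessed hub $a$. There are $u^{O(1)}$ signatures with $|T|\le u$. Let $\mathcal F(W,\pi,\sigma)$ be the family of sets $T$ with signature $\sigma$.

We prove the following by induction on $j$. *If $H$ is a level-$j$ part and $\pi$ guesses the hubs of the parts above $H$, then a level-$j$ description of $\mathcal F(H,\pi,\sigma)$ can be computed in time $u^{O(u)}n^{O(1)}$.*

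This implies the lemma. Take $H=G$, and take the union over all contexts with $\mathrm{Head}(z_{\rm in})=l\ne\mathrm{Head}(z_{\rm out})$ and all signatures of size $s$ that certify both pooled vectors.

**Removing the hubs.** Let $A$ be the hub set of $H$, and let $W=V(H)\setminus A$. Enumerate the polynomially many extensions $\pi'$ of $\pi$ by guesses for $A$. Let $Z\subseteq A$ be the hubs that $\pi'$ selects.

For $T\subseteq W$, call $\pi'$ *confirmed* if two conditions hold for each $a\in A$: its guessed degree is correct, and each guessed aggregate is the maximum of the messages it receives. These messages come from the run on $(W,\pi',T)$ and from the other guessed hubs. Whether $\pi'$ is confirmed depends only on $\pi'$ and the signature $\sigma'$ of that run.

If $\pi'$ is confirmed, induction on the layers shows that this run, together with the guesses for $A$, is the run on $(H,\pi,Z\cup T)$. The signature of the latter is then determined by $(\pi',\sigma')$. Conversely, every run on $H$ supplies a confirmed extension.

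It therefore suffices to describe $\mathcal F(W,\pi',\sigma')$ for each confirmed pair $(\pi',\sigma')$ that yields $\sigma$, and to use $Z$ as the fixed set of each product. The empty set, when it belongs to this family, is represented by a product with no factors.

**Levels $j\ge1$.** Runs on different components of $G[W]$ do not interact. A set $T$ meets $t\le u$ components. The *type* of such a component $C$ is the pair of signatures of $(C,\pi',T\cap C)$ and $(C,\pi',\emptyset)$.

The $t$ types determine the signature of $T$. The counters add. For each flag, the types show whether a component met by $T$ raises it. They also show how many of the components that raise it under the empty selection are met by $T$, and hence whether one is left untouched.

Enumerate all sequences of types $(\tau_1,\dots,\tau_t)$ that yield $\sigma'$, and all colorings of the components by $[t]$ from a perfect hash family. Write $\tau_i=(\sigma_i,\sigma_i^0)$. Let factor $i$ be the union of $\mathcal F(C,\pi',\sigma_i)$ over the components $C$ of color $i$ whose empty selection has signature $\sigma_i^0$. By induction, it has a level-$(j-1)$ description. Discard products with an empty factor.

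Different factors use different components, so every represented set has signature $\sigma'$. Conversely, every set with signature $\sigma'$ is represented under a coloring that is injective on the components it meets.

**Level $0$.** Here $W$ is a base. Call two of its nodes *close* if their distance within $W$ is at most $2\kappa$. The *clusters* of a set are its components under this relation.

Whether $v$ raises a flag depends only on the selected nodes within distance $\kappa$ of $v$ in $W$. These belong to at most one cluster. The *type* of a cluster $K$ consists of its counters and, for each flag, the change in the number of nodes raising it when the selection changes from $\emptyset$ to $K$. All entries are $O(u)$ in absolute value, so there are $u^{O(1)}$ types. The types of the clusters of $T$ add, and their sum determines the signature of $T$.

A set $T$ of size at most $u$ has $O(u)$ nodes close to it. Apply a perfect hash family with $O(u)$ colors to $W$, and take all unions of color classes. This gives $2^{O(u)}n^{O(1)}$ sets $R$. For every $T$, one of them contains $T$ and no other node close to $T$. The clusters of $T$ are then clusters of $R$.

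Enumerate the sets $R$, the sequences of $t\le u$ types that yield $\sigma'$, and the colorings of the clusters of $R$ by $[t]$ from a perfect hash family. Let factor $i$ list the clusters of $R$ with color $i$ and the $i$-th type. Discard products with an empty factor. Distinct clusters of $R$ are not close, so every represented set has signature $\sigma'$. By the choice of $R$ and the coloring, every set with signature $\sigma'$ is represented.

Each of the $h+1$ levels multiplies the size and the construction time by at most $u^{O(u)}n^{O(1)}$. Since $h$ is fixed, the lemma follows. ∎
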